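\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Almost Sure Stabilisation and Approximate Regulation of Linear Stochastic Systems with One Unmeasured Brownian Motion}
\author{Claude}
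\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear It\^o systems driven by one scalar Brownian motion, with state- and control-dependent noise and a noise-free output. We prove that access to the Brownian motion is never needed for almost sure stabilisation by output feedback. A stabilising regulator exists if and only if the unreachable and unobservable parts of the system have negative Lyapunov exponents. The larger of these two exponents is the infimum of the achievable closed-loop exponents, both for ideal regulators which measure the noise and for nonlinear periodic regulators which only sample the output. No genericity or excitation assumption is made. If the control reaches every direction of the tracking error, the same condition is necessary and sufficient for approximate regulation by sampled error feedback, meaning that the error is small with high probability outside a prescribed fraction of each period. This requires no non-resonance condition and persists under small parameter variations. The proof does not use an observer. It constructs a norm in which the system is slow and the state can be measured up to signs, and then cancels the coordinates by random kicks.
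\end{abstract}

\section{Introduction}
The linear theory of output regulation \cite{Davison,Francis} starts from a complete answer to a simpler question: output feedback can stabilise a system exactly when its unreachable and unobservable modes are stable. The proof uses an observer, which runs a copy of the system. With multiplicative noise this copy cannot be run, because it is driven by an unmeasured Brownian motion. Estimation and control are then coupled \cite[Section 1.8]{Damm}.

Mellone and Scarciotti \cite{MS} organised the stochastic regulation problem around this difficulty. They solved \emph{ideal} problems, in which the regulator measures the Brownian motion, and approximated the solutions by estimating Brownian increments from samples. Their output-feedback result needs two independent outputs, a persistently exciting diffusion term and a non-resonance condition. It also assumes that there are gains which stabilise the loop and make the state estimate converge \cite[Assumption 8]{MS}. Hence it leaves open which systems can be stabilised without the noise, and whether they are fewer than in the ideal case. Robustness to uncertain parameters is stated there as an open problem \cite[Section III-B]{MS}.

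The necessary and sufficient conditions known to us concern state feedback or controllability in mean square. These include the classical work \cite{WW}, the sampled-data result of Cheng and Chen \cite{CC} and the Kalman-type classification of L\"u and Wang \cite{LW}. Noise can help almost sure stability \cite{ACW,Mao}, so mean-square criteria do not decide our question. For outputs, Ding, Peres, Ranade and Zhai \cite{DPRZ} showed in discrete time that unmeasured multiplicative observation noise can defeat every controller, even if only boundedness in probability is required.

We show that nothing is lost in continuous time when there is one Brownian motion and the output is noise-free. Let $\Lambda$ be the larger of the top Lyapunov exponents of the unreachable and unobservable parts. The contributions are the following.
\begin{enumerate}
\item No ideal regulator achieves an exponent below $\Lambda$ (Proposition~\ref{prop:ideal}). Every exponent above $\Lambda$ is achieved by a periodic regulator which only samples the output (Theorem~\ref{thm:stab}). In particular, every reachable and observable system can be stabilised at any rate.
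\item If the control reaches every direction of the error, then $\Lambda<0$ is necessary and sufficient for approximate regulation from the sampled error (Theorem~\ref{thm:reg}). The requirement is in probability and leaves out a small fraction of each period, so it is weaker than that of \cite{MS}. Example~\ref{ex:res} shows that it cannot be replaced by almost sure convergence.
\item The regulator tolerates small variations of the system matrices (Corollary~\ref{cor:robust}).
\end{enumerate}

In general neither the state nor the Brownian motion can be recovered from the free output (Example~\ref{ex:hidden}). We use a weaker property, valid for every observable system: there is a norm in which the free motion is slow and the absolute values of the coordinates can be measured with small relative error. In this norm some coordinates may be very hard to move, and moving one disturbs the others. An induction over invariant subspaces finds an order in which they can all be cancelled.

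Several ingredients are borrowed. Extracting the effect of the noise from sampled increments is the idea of \cite{MS}, and we use it in the form of realised variance \cite{JP}. The scalings are related to those of high-gain observers \cite{GHO}. Alternating observation and control periodically goes back at least to Coron \cite{Coron}. Contraction by a centred random gain is the mechanism of stabilisation by noise \cite{Mao}.

Section~\ref{sec:prelim} gives the setting and Section~\ref{sec:ideal} treats the ideal problem. Section~\ref{sec:sampled} states the sampled problem and constructs the regulator. Section~\ref{sec:solution} proves the main results. Section~\ref{sec:examples} contains examples and Section~\ref{sec:concl} concludes.

\textbf{Notation.} The symbol $|\cdot|$ denotes the maximum norm or the induced matrix norm, unless stated otherwise. For a vector $\xi$ we write $\xi_{<k}$ for $(\xi_1,\dots,\xi_{k-1})$, and similarly $\xi_{\le k}$ and $\xi_{>k}$. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Kb$ for a constant $K$ independent of the state and of the parameter $\lambda$ introduced in Section~\ref{sec:sampled}. Constants $K_\lambda$ may depend on $\lambda$. Initial conditions are deterministic and stochastic integrals are It\^o integrals.

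\section{Preliminaries}\label{sec:prelim}
Consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
dx_t&=(Ax_t+Bu_t+P\omega)dt+(Fx_t+Gu_t+R\omega)dW_t,\\
e_t&=Cx_t+Du_t+Q\omega,\qquad \dot\omega=S\omega,
\end{aligned}
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, $e_t\in\R^\ell$ and $W$ is a scalar standard Brownian motion. A regulator knows its own input, so measuring $e_t$ amounts to measuring $y_t=Cx_t+Q\omega$. For stabilisation we set $\omega\equiv0$, and $y_t=Cx_t$ is an arbitrary measured output.

\begin{assumption}\label{ass:S}
The matrix $S$ is diagonalisable over $\mathbb C$ and has imaginary eigenvalues.
\end{assumption}
We choose a norm for $\omega$ such that $|\omega(t)|=|\omega_0|$.

A \emph{word} $w$ is a finite, possibly empty, string of the letters $A$ and $F$. It also denotes the corresponding matrix product. A subspace is \emph{invariant} if it is invariant under both matrices. As in bilinear realisation theory \cite{DIR}, define the invariant subspaces
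\[
\cR=\sum_w(\operatorname{im}wB+\operatorname{im}wG),\qquad \cN=\bigcap_w\ker Cw .
\]
Words of length less than $n$ suffice. The system is \emph{reachable} if $\cR=\R^n$ and \emph{observable} if $\cN=\{0\}$.

Let $\Phi_t$ be the fundamental matrix of $dx=Ax\,dt+Fx\,dW$. For any such matrix $\Psi_t$, the quantity $t^{-1}\log|\Psi_t|$ converges almost surely and in mean to a constant, its \emph{exponent} \cite{FK}. Let $\Lambda_r$ and $\Lambda_o$ be the exponents of the flows induced by $\Phi_t$ on $\R^n/\cR$ and on $\cN$, with value $-\infty$ on a zero space. Set
\[
\Lambda=\max\{\Lambda_r,\Lambda_o\}.
\]
The following use of small moments is standard \cite{Arnold}.

\begin{lemma}\label{lem:moments}
Let $\Psi_t$ have exponent less than $\alpha_0$. There are $K$ and $\beta_0\in(0,1]$ such that $\E|\Psi_t|^\beta\le(K\ee^{\alpha_0t})^\beta$ for all $t\ge0$ and $0<\beta\le\beta_0$. Let $\chi$ solve the same equation with adapted forcing terms, and let $h_i$ be the zero-state response over $[i\theta,(i+1)\theta]$. Then
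\[
\E|\chi_{k\theta}|^\beta\le K^\beta\Big(\ee^{\beta\alpha_0k\theta}|\chi_0|^\beta+\sum_{i<k}\ee^{\beta\alpha_0(k-1-i)\theta}\E|h_i|^\beta\Big).
\]
\end{lemma}
\begin{proof}
Choose $T$ with $\E\log|\Psi_T|<\alpha_0T$. Differentiating at $\beta=0$ gives $\E|\Psi_T|^{\beta_0}\le\ee^{\beta_0\alpha_0T}$ for some small $\beta_0$. Submultiplicativity, independence of increments and Jensen's inequality give the first claim. For the second, use variation of constants, subadditivity of $|\cdot|^\beta$, and the independence of $h_i$ from the flow after time $(i+1)\theta$.
\end{proof}

\section{Ideal Output-Feedback Problem}\label{sec:ideal}
An \emph{ideal regulator} is any non-anticipative functional of the paths of $y$, $\omega$ and $W$ for which the closed loop has a unique global strong solution from every initial condition. It may be nonlinear and have infinite memory.

\begin{problem}\label{pb:ideal}
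(Ideal Stabilisation Problem). Find an ideal regulator such that, with $\omega\equiv0$, $x_t\to0$ almost surely for every $x_0$.
\end{problem}

\begin{proposition}\label{prop:ideal}
If Problem~\ref{pb:ideal} is solvable, then $\Lambda<0$. If an ideal regulator gives $\limsup_{t\to\infty}t^{-1}\log|x_t|\le\alpha$ almost surely for $\omega\equiv0$ and every $x_0$, then $\Lambda\le\alpha$.
\end{proposition}
\begin{proof}
The class of $x_t$ modulo $\cR$ does not depend on $u$. Let $x^0_t$ be the closed-loop trajectory from $0$ and let $v\in\cN$. Then $x^0_t+\Phi_tv$ has the same output as $x^0_t$, so it is the closed-loop trajectory from $v$. Thus $\Phi_tv$ is a difference of two closed-loop trajectories. The second claim follows.

Under the first hypothesis, both induced flows tend to zero almost surely. By \cite[Lemma 3.4]{BP}, if $(M_k)$ is a stationary ergodic sequence of matrices with $\E\log^+|M_1|<\infty$ and $M_1\cdots M_k\to0$ almost surely, then its top Lyapunov exponent is negative. Apply this to the transposes of the unit-time transition matrices.
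\end{proof}

\section{Sampled Output-Feedback Problem}\label{sec:sampled}
\begin{definition}
A \emph{sampled regulator} of period $\theta$ samples $y$ on a uniform grid whose step divides $\theta$, and holds $u$ constant between grid points. The value of $u$ is a continuous, positively homogeneous function of degree one of the samples taken so far in the current period. The same functions are used in every period.
\end{definition}
Such a regulator has finite memory and uses neither $W$ nor $\omega$.

\begin{problem}\label{pb:reg}
($\delta$-Approximate Error-Feedback Regulation Problem). Given $\delta\in(0,1)$, find a sampled regulator with the following properties.

\textbf{(S)} There are $\alpha<0$, $\beta>0$ and $K$ such that, for $\omega\equiv0$, every $x_0$ and every $t\ge0$,
\begin{equation}\label{eq:rate}
\E\sup_{t\le s\le t+1}|x_s|^\beta\le K\ee^{\beta\alpha t}|x_0|^\beta .
\end{equation}

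\textbf{(B)} For every $(x_0,\omega_0)$, the family $(x_t,u_t)_{t\ge0}$ is bounded in probability.

\textbf{(R)} For every $x_0$ and every $\omega_0\ne0$,
\[
\limsup_{k\to\infty}\Prob\Big(\sup_{(k+\delta)\theta\le t<(k+1)\theta}|e_t|>\delta|\omega_0|\Big)\le\delta .
\]
\end{problem}
By the Borel--Cantelli lemma, \eqref{eq:rate} implies $\limsup t^{-1}\log|x_t|\le\alpha$ almost surely.

In the rest of this section there is no exosystem and the system is observable. Until Section~\ref{sec:period} we also suppose that $d=\dim\cR\ge1$. The design parameter is a large integer $\lambda$, and
\[
\eps=2^{-\lambda},\qquad \eta=\eps^n .
\]

\subsection{Measurement up to Signs}
\begin{lemma}\label{lem:sensor}
There are finitely many rows $\varphi_i$, each a fixed row times a fixed integer power of $\eta$, and a fixed positive even power $\theta$ of $\eta$, such that $\|x\|=\max_i|\varphi_ix|$ is a norm with the following properties.
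\begin{enumerate}
\item $\|\theta Ax\|+\|\sqrt\theta Fx\|\lesssim\eta\|x\|$.
\item $|Cx|\le\|x\|$, and $\|x\|\lesssim\eta|x|$ if $Cx=0$.
\item If $u=0$ on $[0,\eta\theta]$, there are estimates $\hat\varphi_i\ge0$ with
\[
\big\|\hat\varphi_i-|\varphi_ix_0|\big\|_{L^2}\lesssim\eta^2\|x_0\| .
\]
They are continuous, positively homogeneous functions of finitely many samples of $y$, taken in this interval at rational multiples of $\theta$. They are bounded by $\eta^{-K}\max|y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{An estimator for one word.} Suppose that scalar processes $a_w$, indexed by all words, satisfy
\begin{equation}\label{eq:aw}
da_w=a_{wA}\,dt+a_{wF}\,dW
\end{equation}
and are $O(1)$ in $L^2$ on bounded time intervals. A \emph{mask} of $w$ is a word $w'F$ such that $w'A$ is an initial segment of $w$. We claim that, for every $w$ and every integer $\pi\ge1$, there are an integer $\pi'(w,\pi)$ and an estimator $\hat a_w(t)$ with
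\[
\big\|\hat a_w(t)-|a_w(t)|\big\|_{L^2}\lesssim\eta^\pi
\]
on bounded intervals, provided that all masks $v$ of $w$ satisfy $\|a_v\|_{L^2}\lesssim\eta^{\pi'}$ there. The estimator uses only samples of $a_\emptyset$ in $[t,t+O(\eta)]$.

Take $\hat a_\emptyset=|a_\emptyset|$. Let $w$ be $w'F$ or $w'A$, and take the estimator of $w'$ with exponent $15\pi$. Put $M=\eta^{-4\pi}$, $h=\eta^{14\pi}$ and
\[
\mathcal Df(t)=\Big(\frac1M\sum_{i=0}^{M-1}\big(f(t+ih+h)-f(t+ih)\big)^2\Big)^{1/2}.
\]
This is a seminorm in $f$, and $\|\mathcal Df(t)\|_{L^2}\le2\max_i\|f(t+ih)\|_{L^2}$. The squared increments of $|f|$ equal those of $f$, except on steps where $f$ changes sign, where they are smaller.

If $w=w'F$, set $\hat a_w=h^{-1/2}\mathcal D\hat a_{w'}$. For $0\le\tau\le Mh$, the value $a_{w'}(t+\tau)$ differs by $O(Mh)$ in $L^2$ from
\[
f(t+\tau)=a_{w'}(t)+a_w(t)(W_{t+\tau}-W_t).
\]
Condition on the past at time $t$ and suppose $a_w(t)\ne0$, the other case being trivial. Let $Z_i$ be the normalised Brownian increment of step $i\ge1$. Given $Z_i$, the probability of a sign change on this step is $O(|Z_i|/\sqrt i)$. Hence $(\mathcal D|f|)^2/(h\,a_w(t)^2)$ differs from $1$ by $O(M^{-1/2})$ in conditional $L^1$ norm. Since $(\sqrt a-1)^2\le|a-1|$, the total $L^2$ error is
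\[
O\big(M^{-1/4}+M\sqrt h+\eta^{15\pi}/\sqrt h\big)=O(\eta^\pi).
\]

If $w=w'A$, set $\hat a_w=h^{-1}\mathcal D\hat a_{w'}$. Now $w'F$ is a mask, so $a_{w'}(t+\tau)$ differs from $a_{w'}(t)+a_w(t)\tau$ by $O((Mh)^{3/2}+\eta^{\pi'})$ in $L^2$. An affine function changes sign at most once. The error is therefore
\[
O\big(M^{-1}+M^{3/2}\sqrt h+(\eta^{15\pi}+\eta^{\pi'})/h\big).
\]
Taking $\pi'=\max\{15\pi,\pi'(w',15\pi)\}$ in both cases proves the claim.

\emph{The norm.} Order the words of length at most $2n$ lexicographically, with $A$ before $F$. The extensions and the masks of a word come after it. Put $\pi_\emptyset=0$ and choose integers $\pi_v$ successively so that
\[
\pi_v\ge\max\{\pi_w+3,\ \pi'(w,\pi_w+2)\}\quad\text{if $w$ precedes $v$}.
\]
Let $\sqrt s=\eta^{\max\pi_w+3}$ and $\theta=s/\eta^2$. Let $\wt(w)$ count each $A$ twice and each $F$ once. The rows $\varphi_i$ are those of
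\[
\eta^{-\pi_w}s^{\wt(w)/2}Cw
\]
for these words $w$. Item 2) is immediate, and observability gives $|x|\lesssim s^{1-n}\|x\|$. We have
\[
\|sAx\|+\|\sqrt sFx\|\lesssim\eta^3\|x\|.
\]
For rows with $w$ shorter than $2n$ this follows from $\pi_{wA},\pi_{wF}\ge\pi_w+3$. For the other rows it follows from the bound on $|x|$. This proves 1).

Finally let $\|x_0\|=1$, let $c$ be a row of $C$, and put $a_w(t)=s^{\wt(w)/2}cwx_{st}$. These processes satisfy \eqref{eq:aw} with a rescaled Brownian motion. By 1), $\|x_{st}\|$ is $O(1)$ in $L^2$ for bounded $t$. Hence every $a_w$ is $O(1)$, and $a_v$ is $O(\eta^{\pi_v})$ if $v$ has length at most $2n$. The claim applies with $\pi=\pi_w+2$, and the estimates $\eta^{-\pi_w}\hat a_w(0)$ satisfy 3).
\end{proof}

\subsection{A Normal Form}
Until Section~\ref{sec:period}, time is measured in units of $\theta$ and $W$ is rescaled accordingly. The system matrices become $\theta A$, $\theta B$, $\sqrt\theta F$ and $\sqrt\theta G$. Subscripts of $\xi$ and $z$ denote coordinates.

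\begin{lemma}\label{lem:form}
For large $\lambda$ there are linear coordinates $\xi$ and weights $\gamma_k$, fixed integer powers of $\eps$ with $\gamma_{k+1}\le\eps\gamma_k$, with the following properties. Here $z_k=\gamma_k\xi_k$ and $V(x)=|z|$.
\begin{enumerate}
\item In the coordinates $\xi$, the system matrices differ by $O(\eps)$ from constant matrices $A_0,B_0,F_0,G_0$, with $A_0$ and $F_0$ strictly lower triangular. For $l\ge k$, the $(k,l)$ entries of the two state matrices are $O(\eps\gamma_l/\gamma_k)$.
\item $\cR=\{\xi_{>d}=0\}$. For every $j\le d$, the \emph{limit system} $(A_0,B_0,F_0,G_0)$ truncated to the first $j$ coordinates is reachable.
\item $\|x\|\lesssim V(x)\lesssim\eps^{1-n}\|x\|$.
\item With $u=0$ during a time $\eps$, one obtains estimates $\hat z_k$ of the initial values of $|z_k|$. Their errors are $O(\eps V(x_0))$ outside an event of probability $O(\eps^2)$.
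\end{enumerate}
\end{lemma}
\begin{proof}
We perform Gaussian elimination over the field of rational functions of $\eta$. Let $\ord$ denote the order of vanishing at $\eta=0$, and put $\ord v=\min_i\ord(\varphi_iv)$ for a vector $v$. By Lemma~\ref{lem:sensor}, both $\theta A$ and $\sqrt\theta F$ raise the order of a vector by at least one.

We choose vectors $b_k$ of order $g_k$, and rows $\psi_k$ among the $\varphi_i$, such that $\psi_kb_k=\eta^{g_k}$ and $\psi_ib_k=0$ for $i<k$. At stage $k$, to \emph{reduce} a vector $v$ is to apply $v\mapsto v-\eta^{-g_i}(\psi_iv)b_i$ successively for $i=1,\dots,k-1$. None of these operations lowers the order.

The \emph{candidates} at stage $k$ are the columns of $\theta B$ and $\sqrt\theta G$, and the vectors $\theta Ab_i$ and $\sqrt\theta Fb_i$ for $i<k$. Let $b_k$ be a reduced candidate of least order, and let $\psi_k$ be a row attaining that order. Multiply $b_k$ by a function of order zero so that $\psi_kb_k=\eta^{g_k}$. The orders $g_k$ do not decrease, because reduction does not lower the order and the new candidates have order greater than $g_k$.

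All candidates reduce to zero exactly when the chosen vectors span $\cR$, which happens after $d$ stages. For $k>d$, take any non-zero vector annihilated by $\psi_1,\dots,\psi_{k-1}$, and rescale it so that $g_k=g_d$.

Write $x=\sum_k\xi_kb_k$. The $k$th coordinate of $v$ is $\eta^{-g_k}\psi_k$ applied to the reduction of $v$ at stage $k$. Its order is thus at least $\ord v-g_k$. So the $(k,l)$ entries of the state matrices have order at least $1+g_l-g_k$, which is positive if $l\ge k$ or $l>d$. For $l<k\le d$ they have non-negative order, by the minimal choice of $b_k$. The same holds for the input entries in rows $k\le d$. All remaining entries vanish, since $\cR$ is invariant and contains the input directions.

Evaluation at $\eta=0$ defines the limit system, and
\[
\gamma_k=\eta^{g_k}\eps^{k-n}
\]
gives 1). The candidate selected at stage $k\le d$ has $k$th coordinate of order zero, and its later coordinates vanish. By induction on $k$, this gives 2). Finally,
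\[
\psi_kx=\eta^{g_k}\xi_k+\sum_{i<k}O(\eta^{g_i})\xi_i .
\]
It follows that $\|x\|$ is comparable to $\max_k\eta^{g_k}|\xi_k|$, which is 3). It also follows that $\eps^{k-n}\psi_kx=z_k+O(\eps V(x))$. Let $\hat z_k$ be $\eps^{k-n}$ times the estimate of $|\psi_kx|$. Item 4) follows from Lemma~\ref{lem:sensor} and Chebyshev's inequality.
\end{proof}

The limit system is easy to move, while $z$ is easy to measure. To read a late coordinate $\xi_k$, however, the earlier ones must first be made exponentially small in $\lambda$.

\subsection{Procedures}
A quantity is \emph{moderate} if it is bounded by a fixed power of $\lambda$. An event is \emph{overwhelming} if its complement has probability $O(\lambda^{-p})$ for every $p$.

A \emph{procedure} is a family of control rules indexed by $\lambda$, each of deterministic rational duration. It samples $y$ at finitely many rational times and applies a piecewise constant input which depends continuously on the samples taken so far. Its \emph{amplitude}, the supremum of $|u|$ over all possible samples, must be moderate. Running it \emph{at scale} $r\ne0$ means applying $r$ times the input computed from $y/r$. By linearity, its properties then hold for $\xi/r$.

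A procedure has \emph{accuracy} $p$, a positive integer, if its duration is at most $\lambda^{-p}$ and its stated conclusions hold with probability at least $1-\lambda^{-p}$. All such statements are for large $\lambda$, uniformly over the initial states obeying the hypotheses. When a hypothesis only says that a quantity is moderate, the procedure does not depend on the exponent in that bound, although the threshold for $\lambda$ may. By conditioning, the statements apply at any deterministic starting time, and at any scale determined by the past.

For $j\le d$ define
\[
N_j(\xi)=\max_k\mu_k|\xi_k|,\qquad \mu_k=\min\{1,\gamma_k/\gamma_j\}.
\]
Note that $N_k\le N_j$ for $k\le j$, and that $N_1=V/\gamma_1$.

\begin{lemma}\label{lem:compare}
Let $T\le1$, $N_j(\xi(0))\le r$, and let $u$ be adapted with $|u|\le r$. Let $\hat\xi$ solve the limit system on the first $j$ coordinates, with the same initial values, input and noise. On an overwhelming event, for all $t\le T$,
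\[
N_j(\xi(t)-\xi(0))\le\lambda\sqrt T\,r,\qquad|\xi_{\le j}(t)-\hat\xi(t)|\le\lambda\eps r .
\]
The first bound also holds for solutions of the limit system.
\end{lemma}
\begin{proof}
For $l\ge k$ we have $1\le\mu_k/\mu_l\le\gamma_k/\gamma_l$. By Lemma~\ref{lem:form}, all coefficients are therefore bounded in the coordinates $\mu_k\xi_k$, and the first $j$ rows are within $O(\eps)$ of those of the limit system. The Burkholder--Davis--Gundy and Gronwall inequalities bound the two suprema by $O(\sqrt Tr)$ and $O(\eps r)$ in every $L^p$. Apply Markov's inequality.
\end{proof}

In particular, $N_j$ stays moderate throughout any procedure of duration at most one, on an overwhelming event. In the limit system, the increment of $\xi_k$ depends only on $\xi_{<k}$ and $u$. Hence, if $N_k$ is moderate and $|\xi_{<k}(0)|,|u|\le r\le1$, then on an overwhelming event
\begin{equation}\label{eq:drift}
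|\xi_k(t)-\xi_k(0)|\le\lambda r+\sqrt\eps,\qquad t\le1.
\end{equation}

We prove the following two statements for $k=1,\dots,d$. In both, $N_k(\xi)$ is initially moderate.

\smallskip
\textbf{(CL$_k$)} \emph{Clearing.} For every $p$ there is a procedure of accuracy $p$ which, from $|\xi_{\le k}|\le1$, ends with $|\xi_{\le k}|\le\lambda^{-p}$.

\smallskip
\textbf{(RS$_k$)} \emph{Resetting.} For every $p$ there are $q\ge p$ and a procedure of accuracy $p$ and amplitude at most $\lambda^{-p}$ which, from $|\xi_{<k}|\le\lambda^{-q}$, ends with $|z_i|\le\lambda^{-p}\gamma_k$ for all $i<k$.

\smallskip
Statement \textbf{(RS$_1$)} is trivial.

\begin{lemma}\label{lem:reset}
If $k<d$, then \textbf{(CL$_k$)} and \textbf{(RS$_k$)} imply \textbf{(RS$_{k+1}$)}.
\end{lemma}
\begin{proof}
Take a clearing and a resetting procedure of level $k$ and accuracy $p+3$. Let $\lambda^a$, $a\ge0$, bound the amplitude of the first, and let $q'$ be the exponent required by the second. Put $q=p+a$ and $g=\gamma_{k+1}/\gamma_k$.

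Run the clearing procedure at the scales $r_i=2^{-i}\lambda^{-q}$, $i=0,1,\dots$, as long as $r_i\ge\lambda^{-q'}g$. There are $O(\lambda)$ runs. Inductively, $|\xi_{\le k}|\le r_i$ before run $i$. Moreover,
\[
N_k(\xi/r_i)\le\max\{1,\ gN_{k+1}(\xi)/r_i\}
\]
is moderate, uniformly in $i$. Thus each run applies, and at the end $|\xi_{\le k}|\le\lambda^{-q'}g$.

Now run the resetting procedure at scale $g$. It gives $|z_i|\le\lambda^{-p}\gamma_{k+1}$ for $i<k$. By \eqref{eq:drift} at scale $g$, it leaves $|\xi_k|\le\lambda^{-p}g$, which is the same bound for $i=k$. The amplitude is at most $\lambda^{-p}$. The duration and the failure probability are $O(\lambda^{-p-2})$.
\end{proof}

\begin{lemma}\label{lem:read}
Assume \textbf{(RS$_k$)}. For every $p$ there are $q\ge p$ and a procedure, a \emph{reading of level $k$}, of accuracy $p$ and amplitude at most $\lambda^{-p}$, with the following property. From a state with $N_k$ moderate and $|\xi_{<k}|\le\lambda^{-q}$, it ends with $|\xi_{<k}|\le\eps$, changes $\xi_k$ by at most $\lambda^{-p}$, and returns the initial value of $|\xi_k|$ within $\lambda^{-p}$.
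\end{lemma}
\begin{proof}
Reset with accuracy $p+2$. Then $V/\gamma_k$ is moderate. Apply item 4) of Lemma~\ref{lem:form} and return $\hat z_k/\gamma_k$. During this measurement $z$ changes by at most $\lambda\sqrt\eps\,V$, by Lemma~\ref{lem:compare} with $j=1$. So $|z_i|\le\gamma_k$ for $i<k$ at the end, whence $|\xi_{<k}|\le\eps$. The other claims follow from \eqref{eq:drift}.
\end{proof}

\subsection{Cancellation by Random Kicks}
The next lemma is the core of the construction.

\begin{lemma}\label{lem:core}
Let $j\le d$. If \textbf{(RS$_k$)} holds for all $k\le j$, then \textbf{(CL$_j$)} holds.
\end{lemma}
\begin{proof}
All initial states have moderate $N_j$. We write $\xi$ for the first $j$ coordinates and work with the limit system on $X=\R^j$. Invariance refers to $A_0$ and $F_0$. The subspaces $E_k=\{\xi_{<k}=0\}$, $1\le k\le j+1$, are invariant, and $A_0$ and $F_0$ map $E_k$ into $E_{k+1}$.

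The \emph{index} of a non-zero vector is the position of its first non-zero entry. The indices of a subspace are those of its non-zero vectors. If $k$ is not an index of $\cV$, then
\begin{equation}\label{eq:index}
\cV\cap E_k\subset E_{k+1},\qquad(\cV+E_{k+1})\cap E_k=E_{k+1}.
\end{equation}
For fixed subspaces we use the bound
\[
\dist(v,U\cap U')\lesssim\dist(v,U)+\dist(v,U').
\]

The \emph{response} $\rho$ of a procedure is the final state of the limit system, started at zero and driven by the input that is actually applied. Let $\Psi$ be the limit flow over the duration $T$. By Lemma~\ref{lem:compare}, on an overwhelming event,
\begin{equation}\label{eq:resp}
\xi(T)=\Psi\xi(0)+\rho+O(\sqrt\eps),\qquad|\Psi-I|\le\lambda\sqrt T,
\end{equation}
and $|\rho|$ is at most $\lambda$ times the amplitude. The flow preserves invariant subspaces. The response of two consecutive procedures is $\Psi_2\rho_1+\rho_2$.

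A state is \emph{$k$-clean} if $|\xi_{<k}|/\eps$ is moderate. A \emph{multiplier} $\zeta$ is a product of a fixed number of normalised increments of $W$ over disjoint deterministic subintervals of a procedure. The empty product is $1$. On an overwhelming event, $|\zeta|\le\lambda$.

Let $\cV$ be invariant and let $c$ have index $k$. We call $c$ \emph{available modulo $\cV$} if for every $p$ there is a procedure of accuracy $p$, called a \emph{kick}, whose response from any $k$-clean state is within $\lambda^{-p}$ of
\[
\zeta c+(\cV\cap E_{k+1})
\]
for a multiplier $\zeta$. We call $\cV$ \emph{erasable} if each of its indices is the index of some $c\in\cV$ that is available modulo $\cV$. The zero subspace is erasable. We shall show that $X$ is erasable.

\smallskip
\emph{Step 1: cancelling one coordinate. Let $c$, of index $k$, be available modulo $\cV$. For every $p$ there is a procedure of accuracy $p$ which, from a $k$-clean state with $|\xi_k|\le\lambda^p$, ends with $|\xi_{\le k}|\le\lambda^{-p}$ and has response within $\lambda^{-p}$ of $\cV+\R c$.}

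We may take $c_k=1$. Suppose first that the multiplier is a non-empty product. It is symmetric, with variance one and finite third moment. Therefore
\[
\E|1+\kappa\zeta|^{1/2}=1-\kappa^2/8+O(\kappa^3),
\]
and we fix $\kappa\in(0,1)$ for which this number, $\vartheta$, is less than one.

Put $b=3p+4$ and perform $\lambda$ rounds. In each round, make a reading of level $k$ and accuracy $4b$. Clip its result to $[\lambda^{-b},\lambda^b]$, multiply it by $\kappa$, and kick at that scale. The kick has accuracy $q+b+1$, where $q\ge4b$ is the exponent required by the reading. Each reading leaves a state which is $k$-clean at the scale of the kick. Each kick leaves $|\xi_{<k}|\le\lambda^{-q}$. So all these procedures apply, and all succeed except with probability $O(\lambda^{1-4b})$.

Let $s_i$ be the value of $\xi_k$ before round $i$. On the event of success, and while $|s_i|\le\lambda^b$,
\[
|s_{i+1}|\le|s_i|\,|1+\kappa\zeta_i'|+\lambda^{2-b},
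\]
where $\zeta_i'=\operatorname{sgn}(s_i)\zeta_i$ and $\operatorname{sgn}(0)=1$. By symmetry, the $\zeta_i'$ are independent copies of $\zeta$. Let $\sigma_i$ satisfy this recursion with equality, with $\sigma_0=\lambda^p$. Then
\[
\E\sigma_i^{1/2}\le\vartheta^i\lambda^{p/2}+O(\lambda^{1-b/2}).
\]
By Markov's inequality, $\max_{i\le\lambda}\sigma_i\le\lambda^b$ and $\sigma_\lambda\le\lambda^{-p}$, except with probability $O(\lambda^{-p-1})$. This proves the claim on the final state.

If the multiplier is $1$, use two rounds, with $\kappa=1$ and then $\kappa=-1$. Up to $O(\lambda^{-b})$, they send $s$ to $s+|s|\ge0$ and then to zero.

In both cases, the response of each reading or kick is within $\lambda^{1-4b}$ of $tc+\cV$ for some $|t|\le\lambda^{b+1}$. The total duration is at most $2\lambda^{1-4b}$. By \eqref{eq:resp}, the total response is within $O(\lambda^{7/2-b})$ of $\cV+\R c$, as required.

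\smallskip
\emph{Step 2: erasing. Let $\cV$ be erasable and $1\le k\le j+1$. For every $p$ there is $q$ such that, for every $a$, some procedure of accuracy $p$ has the following property. From a state with
\[
|\xi_{<k}|\le\lambda^a,\qquad\dist(\xi,\cV+E_k)\le\lambda^{-q},
\]
it ends with $|\xi_{<k}|\le\lambda^{-p}$ and has response within $\lambda^{-p}$ of $\cV$.}

It is essential here that $q$ does not depend on $a$. The case $k=1$ is trivial. To pass from $k$ to $k+1$, take a reading of level $k$ and accuracy $p+3$, with required exponent $p_1\ge p+3$. Let $q$ be the larger of $p+3$ and the exponent given by the statement for $k$ at accuracy $p_1$.

Since $E_{k+1}\subset E_k$, the hypotheses for $k+1$ imply those for $k$. Run the procedure for $k$ with accuracy $p_1$, and then the reading. The state is now $k$-clean, and the response is within $O(\lambda^{-p-2})$ of $\cV$. By \eqref{eq:resp}, the state is within $O(\lambda^{-p-2})$ of the invariant subspace $\cV+E_{k+1}$.

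If $k$ is not an index of $\cV$, then \eqref{eq:index} gives $|\xi_{\le k}|\lesssim\lambda^{-p-2}$ and we stop. Otherwise, note that $|\xi_k|\le\lambda^{a'}$ for an integer $a'$ determined by $a$ and the amplitudes used so far. This is because the first $k$ coordinates of the limit system do not depend on the others. Apply Step 1 with accuracy $\max\{a',p+2\}$ to the available vector of $\cV$ of index $k$.

\smallskip
\emph{Step 3: a criterion for availability. Let $\cV$ be erasable and $v\notin\cV$. Let $c\in v+\cV$ have the largest possible index, $k$. Suppose that for every $p$ some procedure of accuracy $p$ has response within $\lambda^{-p}$ of $\zeta v+\cV$ from every $k$-clean state. Then $c$ is available modulo $\cV$.}

By maximality, $k$ is not an index of $\cV$. Given $p$, take the exponent $q$ of Step 2 for level $k$ and accuracy $2p+6$. Run the assumed procedure with accuracy $q+p+2$. The state is then within $\lambda^{-q}$ of $\cV+E_k$. Also $|\xi_{<k}|\le\lambda^a$, with $a$ determined by the amplitude of this procedure. Now run Step 2 for this $a$.

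By \eqref{eq:resp}, the total response $\rho$ is within $O(\lambda^{-p-1})$ of $\zeta c+\cV$. It is also that close to $E_k$, because the initial and final states are. Hence $\rho-\zeta c$ is within $O(\lambda^{-p-1})$ of $\cV\cap E_k$, and \eqref{eq:index} applies.

\smallskip
\emph{Step 4: every erasable $\cV\ne X$ is contained in a larger erasable subspace.}

Let $d\chi=(A_0\chi+f)dt+(F_0\chi+g)dW$, with $\chi(0)=0$ and constant $f,g$. As $T\to0$, in every $L^p$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\chi(T)&=gW_T+O(T),\\
\chi(T)&=fT+O(T^{3/2})\ \text{ modulo $\cV$, if } g\in\cV .
\end{aligned}
\end{equation}
Given $p$, put $T=\lambda^{-2p-6}$.

The limit system is reachable, so $\cV$ does not contain both $\operatorname{im}B_0$ and $\operatorname{im}G_0$. If $v=G_0u_0\notin\cV$ for some $u_0$, apply $u=u_0/\sqrt T$ for a time $T$. Otherwise choose $v=B_0u_0\notin\cV$ and apply $u=u_0/T$ for a time $T$. By \eqref{eq:taylor}, the hypothesis of Step 3 holds, with $\zeta=W_T/\sqrt T$ or $\zeta=1$. We obtain an available vector whose index is not an index of $\cV$.

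Let $c$ be any such vector, of index $k$, and suppose that $A_0c$ and $F_0c$ are not both in $\cV$. Put
\[
(v,r)=\begin{cases}(F_0c,\,T^{-1/2})&\text{if }F_0c\notin\cV,\\(A_0c,\,T^{-1})&\text{otherwise.}\end{cases}
\]
Then $v\in E_{k+1}$. We verify the hypothesis of Step 3 for $v$, for which it suffices to consider $(k+1)$-clean states.

Kick along $c$ at scale $r$, wait for a time $T$ with $u=0$, make a reading of level $k$, and apply Step 1 to $c$. The last two procedures have accuracy $p_1=10p+30$. The kick has accuracy $q+2p+7$, where $q\ge p_1$ is the exponent required by the reading. After the wait, $|\xi_{<k}|\le\lambda^{-q}$ and $|\xi_k|\lesssim\lambda r$, so these two procedures apply.

Apply \eqref{eq:taylor} with $(f,g)=(A_0c,F_0c)$. The response at the end of the wait is within $O(\lambda^2\sqrt T)=O(\lambda^{-p-1})$ of
\[
r\zeta c+\zeta'v+\cV .
\]
Here $\zeta'$ is $\zeta$ times the normalised increment of $W$ during the wait in the first case, and $\zeta'=\zeta$ in the second. By \eqref{eq:resp}, the flow during the last two procedures moves $r\zeta c+\zeta'v$ by $O(\lambda^2r\lambda^{-p_1/2})=O(\lambda^{-p-1})$. So the total response is within $O(\lambda^{-p-1})$ of $tc+\zeta'v+\cV$ for some real $t$.

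The total response is also within $O(\lambda^{-p-1})$ of $E_{k+1}$, because the initial and final states are. Since $v\in E_{k+1}$ and $c\notin\cV+E_{k+1}$, we get $|t|\lesssim\lambda^{-p-1}$. Step 3 now gives an available vector whose index exceeds $k$ and is not an index of $\cV$.

Indices cannot increase forever. We therefore reach such a vector $c$ with $A_0c,F_0c\in\cV$. The subspace $\cV+\R c$ is invariant, and its indices are those of $\cV$ together with that of $c$. Availability is preserved when $\cV$ is enlarged, so $\cV+\R c$ is erasable.

\smallskip
It follows that $X$ is erasable. Step 2 with $\cV=X$, $k=j+1$ and $a=0$ is \textbf{(CL$_j$)}.
\end{proof}

Lemmas~\ref{lem:reset} and~\ref{lem:core} prove \textbf{(CL$_k$)} and \textbf{(RS$_k$)} for all $k\le d$, by induction.

\subsection{One Period of the Regulator}\label{sec:period}
We return to the original time scale. Let $\dist_V$ denote distance in the norm $V$.

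\begin{proposition}\label{prop:period}
Let the system be observable. There is an integer $K$ such that, for every $p$ and all large $\lambda$, there are a norm $V$, independent of $p$, and a sampled regulator of period $\theta\le\eps$ with the following properties. The input vanishes on $[\theta/\lambda,\theta]$ and, for every $x_0$:
\begin{enumerate}
\item $\E\sup_{t\le\theta}(V(x_t)^2+|u_t|^2)\le\eps^{-2K}V(x_0)^2$.
\item With probability at least $1-\lambda^{-p}$,
\[
\sup_{\theta/\lambda\le t\le\theta}V(x_t)\le\lambda^{-1}V(x_0)+2\dist_V(x_0,\cR).
\]
\item $|Cx|\le KV(x)$ for all $x$. If $C\cR=\R^\ell$, then also $\dist_V(x,\cR)\le K\eps\dist(x,\cR)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\cR=\{0\}$, take $u=0$, $\theta=\eps$ and $V=|\cdot|$. Otherwise use Lemma~\ref{lem:form}. First measure with $u=0$ and put $r=2\max_k\hat z_k$. On an overwhelming event, the current state satisfies $V\le r\le3V(x_0)$, and hence $N_d(\xi)\le r/\gamma_d$.

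At scale $r/\gamma_d$, run \textbf{(CL$_d$)} with accuracy $q$ and then \textbf{(RS$_d$)} with accuracy $p+4$, where $q$ is the exponent required by the latter. Then set $u=0$. If $r=0$, set $u=0$ throughout. The input is $r$ times a bounded continuous function of the samples divided by $r$. It is therefore continuous and positively homogeneous. The sampling times are rational multiples of $\theta$, so they lie on a uniform grid.

When the procedures succeed they leave $|z_{\le d}|\le\lambda^{-p-2}r$, where \eqref{eq:drift} is used for $z_d$. In the coordinates $z$, the scaled state matrices are $O(\eps)$, and $z_{>d}$ is autonomous. So, on an overwhelming event, $|z_{>d}|$ grows by a factor at most $1+\lambda\eps$ over the period, and so does $|z|$ over the final interval with $u=0$. Since $|z_{>d}|=\dist_V(x,\cR)$, this proves 2).

The $L^2$ norm of $r$ is at most a fixed power of $1/\eps$ times $V(x_0)$. The weights $\gamma_k$ are fixed powers of $\eps$, and the amplitudes of the procedures are at most $1/\eps$ for large $\lambda$. This proves 1), with $K$ independent of $p$.

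The first bound in 3) follows from Lemmas~\ref{lem:sensor} and~\ref{lem:form}. If $C\cR=\R^\ell$, choose $x'\in x+\cR$ with $Cx'=0$ and $|x'|\lesssim\dist(x,\cR)$. The same lemmas give $V(x')\lesssim\eps^{1-n}\eta|x'|=\eps|x'|$.
\end{proof}

\section{Solution to the Sampled Problem}\label{sec:solution}
\begin{theorem}\label{thm:stab}
Consider any system \eqref{eq:sys} with $\omega\equiv0$. For every real $\alpha>\Lambda$ there is a sampled regulator such that \eqref{eq:rate} holds for some $\beta>0$ and $K$. Hence the infimum of the achievable almost sure exponents is $\Lambda$, both for ideal and for sampled regulators. Either class can stabilise the system almost surely if and only if $\Lambda<0$.
\end{theorem}

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{ass:S} hold and suppose $C\cR=\R^\ell$. The following are equivalent.
\begin{enumerate}
\item $\Lambda<0$.
\item Problem~\ref{pb:ideal} is solvable.
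\item Problem~\ref{pb:reg} is solvable for every $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}
For a scalar error, $C\cR=\R$ only says that $CwB$ or $CwG$ is non-zero for some word $w$.

\begin{proof}[Proof of Theorems~\ref{thm:stab} and~\ref{thm:reg}]
Necessity is Proposition~\ref{prop:ideal}, because a sampled regulator is a particular ideal one. For sufficiency fix $\Lambda<\alpha_0<\alpha$. We take $\alpha<0$ in Theorem~\ref{thm:reg} and $\omega_0=0$ in Theorem~\ref{thm:stab}.

Regard $(x,\omega)$ as the state of one linear system with output $y$. Its reachable subspace is $\cR\times\{0\}$. Apply Proposition~\ref{prop:period} to its observable quotient, with $p=4K+4$. Then $V$ is a seminorm on the pairs $(x,\omega)$, and $V(x,0)=0$ exactly when $x\in\cN$.

Let $V_k$ be the value of $V$ at time $k\theta$, and let $a_k$ be the $V$-distance to the reachable subspace at that time. Let $V_k^*$ be the supremum of $V$ over $[(k+1/\lambda)\theta,(k+1)\theta]$, so that $V_{k+1}\le V_k^*$. Choose
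\[
\beta=\frac{2\log_2\lambda}{\lambda},\qquad\text{so that}\quad\eps^\beta=\lambda^{-2}.
\]
Use item 2) of Proposition~\ref{prop:period} on the event of success. On its complement use item 1) and the Cauchy--Schwarz inequality. For large $\lambda$ we get
\begin{equation}\label{eq:rec}
\begin{aligned}
\E(V_k^*)^\beta&\le(\lambda^{-\beta}+\lambda^{-p/2}\eps^{-K\beta})\,\E V_k^\beta+\E(2a_k)^\beta\\
&\le(1-1/\lambda)\,\E V_k^\beta+\E(2a_k)^\beta .
\end{aligned}
\end{equation}
Here we used $\lambda^{-p/2}\eps^{-K\beta}=\lambda^{-2}$ and $\lambda^{-\beta}\le1-2/\lambda$.

The class $\bar x_t$ of $x_t$ modulo $\cR$ does not depend on the regulator. Apply Lemma~\ref{lem:moments} with unit step and exponent $\beta_0$, and then Jensen's inequality to the free and forced responses separately. For $\beta\le\beta_0$ this gives
\begin{equation}\label{eq:bar}
\E(|\bar x_t|+|\omega_0|)^\beta\le(K_1\ee^{\alpha_0t}|x_0|)^\beta+(K_1|\omega_0|)^\beta,
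\end{equation}
with $K_1$ independent of $\lambda$. Also $a_k\le K_\lambda(|\bar x_{k\theta}|+|\omega_0|)$. Since $\theta\le\eps$, we have $1-1/\lambda\le\ee^{\beta\alpha_0\theta}$ for large $\lambda$. Thus, for any $\alpha_1\in(\alpha_0,\alpha)$, iterating \eqref{eq:rec} yields
\[
\E V_k^\beta\le K_\lambda\big(\ee^{\beta\alpha_1k\theta}|x_0|^\beta+|\omega_0|^\beta\big).
\]

Write $x=x'+x''$, with $x''\in\cN$ and $x'$ in a fixed complement. Then $|x'|\le K_\lambda(V+|\omega_0|)$. The component $x''$ follows the flow on $\cN$, with forcing terms linear in $x'$, $u$ and $\omega$. By item 1) of Proposition~\ref{prop:period}, its zero-state response over period $k$ has conditional $L^2$ norm at most $K_\lambda(V_k+|\omega_0|)$. Lemma~\ref{lem:moments} bounds $\E|x''_{k\theta}|^\beta$, and item 1) controls the motion within a period. We conclude that
\begin{equation}\label{eq:iss}
\E\sup_{k\theta\le t\le(k+1)\theta}(|x_t|+|u_t|)^\beta\le K_\lambda\big(\ee^{\beta\alpha k\theta}|x_0|^\beta+|\omega_0|^\beta\big).
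\end{equation}
This proves Theorem~\ref{thm:stab}, and conditions \textbf{(S)} and \textbf{(B)}.

Now let $C\cR=\R^\ell$. Item 3) of Proposition~\ref{prop:period} gives $a_k\lesssim\eps(|\bar x_{k\theta}|+|\omega_0|)$. On the interval defining $V_k^*$ the input vanishes and $e=y$. So the supremum $e_k^*$ of $|e_t|$ on this interval is $O(V_k^*)$. Insert \eqref{eq:bar} in \eqref{eq:rec}. The geometric series contributes a factor $\lambda$, while $\eps^\beta=\lambda^{-2}$, and the $\beta$th power of any fixed positive constant tends to one. Hence, for large fixed $\lambda$,
\begin{equation}\label{eq:err}
\E(e_k^*)^\beta\le\tau_k(|x_0|^\beta+|\omega_0|^\beta)+\frac2\lambda|\omega_0|^\beta,
\end{equation}
where $\tau_k\to0$ does not depend on the initial condition. Take $\lambda$ so large that also $3\delta^{-\beta}/\lambda\le\delta$. Then $1/\lambda\le\delta$, and Markov's inequality gives \textbf{(R)}.
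\end{proof}

\begin{corollary}\label{cor:robust}
Let the hypotheses of Theorem~\ref{thm:reg} hold, with $\Lambda<0$, and fix $\delta$. The regulator constructed above solves Problem~\ref{pb:reg} for all $(A,B,F,G,P,R,C,Q)$ in a neighbourhood of their nominal values.
\end{corollary}
\begin{proof}
The regulator is continuous and has linear growth. For fixed $k$, the closed loop up to the end of period $k$ therefore depends continuously, in probability, on the matrices and the initial condition. Its second moments are locally bounded. Thus $\E|x_{k\theta}|^\beta$ and $\E(e_k^*)^\beta$ are continuous in these data. They are also homogeneous of degree $\beta$ in $(x_0,\omega_0)$.

Choose $k_1$ with $K_\lambda\ee^{\beta\alpha k_1\theta}\le1/4$ in \eqref{eq:iss}. By compactness of the unit sphere, all nearby systems satisfy
\[
\E|x_{k_1\theta}|^\beta\le\tfrac12|x_0|^\beta+(K_\lambda+1)|\omega_0|^\beta .
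\]
Iteration gives \textbf{(S)}, \textbf{(B)} and $\limsup_k\E|x_{k\theta}|^\beta\le K'|\omega_0|^\beta$, with $K'$ uniform in the neighbourhood.

Choose $k_2$ with $\tau_{k_2}<\tau=1/(\lambda(K'+1))$. In a smaller neighbourhood, \eqref{eq:err} holds at $k=k_2$ with $\tau$ in place of $\tau_{k_2}$. Apply it from the start of period $k-k_2$. This gives $\limsup_k\E(e_k^*)^\beta\le3|\omega_0|^\beta/\lambda$, which implies \textbf{(R)}.
\end{proof}

\begin{remark}
These are existence results. The gains and the sampling rate can be very large, and so can the error during the excluded part of each period. The bound in \textbf{(B)} and the neighbourhood in Corollary~\ref{cor:robust} depend on $\delta$. The order $\beta$ is small, and mean-square stability is not claimed.
\end{remark}

\section{Examples}\label{sec:examples}
\begin{example}\label{ex:hidden}
Consider
\[
dx^1=x^2dt+x^1dW,\qquad dx^2=u\,dt,\qquad y=x^1 .
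\]
Let $u=0$, $x^1_0=1$ and $x^2_0\ge0$. Then $x^1$ stays positive, and a change of $x^2_0$ can be absorbed into a drift of $W$. By Girsanov's theorem, all these initial states give equivalent output laws on bounded intervals. So neither the state nor $W$ is a function of the free output.

The system is nevertheless reachable and observable, and Theorem~\ref{thm:stab} stabilises it at any rate. The mechanism of Lemma~\ref{lem:sensor} is visible in the norm $\max\{|x^1|,s^{3/4}|x^2|\}$. During a short time $s$, the state changes by a relative amount $O(s^{1/4})$ in this norm. The difference quotient $(y_s-y_0)/s$ estimates $x^2$ with an error of the same relative size.
\end{example}

\begin{example}\label{ex:res}
Let $\omega\ne0$ be constant and consider
\[
dx^1=(x^1+x^2)dt+\omega\,dW,\quad dx^2=(x^1+u)dt,\quad e=x^2 .
\]
The zero dynamics is unstable, so the non-resonance condition of \cite{MS} fails. The system is reachable and observable, so Theorem~\ref{thm:reg} applies.

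Now take any adapted control which keeps $x^1$ bounded in probability. Variation of constants gives
\[
x^1_t+\omega\int_t^\infty\ee^{t-s}dW_s=-\int_t^\infty\ee^{t-s}e_s\,ds .
\]
The stochastic integral is Gaussian with variance $1/2$ and is independent of $x^1_t$. Hence
\[
\Prob\Big(\sup_{s\ge t}|e_s|\le\delta|\omega|\Big)\le\frac{2\delta}{\sqrt\pi}\qquad\text{for all }t\text{ and }\delta .
\]
In particular $\Prob(e_t\to0)=0$. Thus \textbf{(R)} cannot be replaced by almost sure convergence in Theorem~\ref{thm:reg}, even for ideal regulators.
\end{example}

\section{Conclusions}\label{sec:concl}
For linear It\^o systems with one Brownian motion and a noise-free output, the only obstacles to almost sure output-feedback stabilisation are the unreachable and unobservable parts. Measuring the noise neither enlarges the class of stabilisable systems nor improves the infimum of the achievable exponents. When the control reaches every direction of the error, the same condition characterises approximate regulation in the sense of Problem~\ref{pb:reg}, robustly and without non-resonance. The proof uses the scalar noise to estimate one diffusion coefficient at a time and to make each kick one-dimensional. Several Brownian motions, noisy measurements and the least sampling rate needed are not covered.

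\begin{thebibliography}{99}
\bibitem{Davison} E. J. Davison, ``The robust control of a servomechanism problem for linear time-invariant multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{Francis} B. A. Francis, ``The linear multivariable regulator problem,'' \emph{SIAM J. Control Optim.}, vol. 15, 1977.
\bibitem{Damm} T. Damm, \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.
\bibitem{MS} A. Mellone and G. Scarciotti, ``Output regulation of linear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2021.3064829; arXiv:2104.11675.
\bibitem{WW} J. L. Willems and J. C. Willems, ``Feedback stabilizability for stochastic systems with state and control dependent noise,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{CC} C. Cheng and X. Chen, ``Feedback stabilization for sampled linear systems with control-linear noise,'' arXiv:2609.30438, 2026.
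\bibitem{LW} Q. L\"u and Y. Wang, ``A unified Kalman-type classification of controllability for linear stochastic systems,'' arXiv:2610.14975, 2026.
\bibitem{ACW} L. Arnold, H. Crauel, and V. Wihstutz, ``Stabilization of linear systems by noise,'' \emph{SIAM J. Control Optim.}, vol. 21, 1983.
\bibitem{Mao} X. Mao, ``Almost sure exponential stabilization by discrete-time stochastic feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{DPRZ} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol. 29, 2019; arXiv:1612.03239.
\bibitem{JP} J. Jacod and P. Protter, \emph{Discretization of Processes}. Springer, 2012.
\bibitem{GHO} J.-P. Gauthier, H. Hammouri, and S. Othman, ``A simple observer for nonlinear systems: Applications to bioreactors,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{Coron} J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control Signals Systems}, vol. 7, 1994.
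\bibitem{DIR} P. D'Alessandro, A. Isidori, and A. Ruberti, ``Realization and structure theory of bilinear dynamical systems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{FK} H. Furstenberg and H. Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol. 31, 1960.
\bibitem{Arnold} L. Arnold, ``A formula connecting sample and moment stability of linear stochastic systems,'' \emph{SIAM J. Appl. Math.}, vol. 44, 1984.
\bibitem{BP} P. Bougerol and N. Picard, ``Strict stationarity of generalized autoregressive processes,'' \emph{Ann. Probab.}, vol. 20, 1992.
\end{thebibliography}
\end{document}
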